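# A trichotomy for the smoothed conditioning of matrix equation $AXB=C$ under freely acting symmetry groups

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sensitivity to roundoff of the least-norm and optimal approximation solutions of $AXB=C$, where $X$ must commute with a group of $k$ orthogonal matrices. The case $k=2$ is that of generalized centro-symmetric matrices. Coefficients of norm at most one and of arbitrary sizes receive a Gaussian perturbation of level $\delta$, and we bound the least positive singular value of the constrained operator. Let $N$ be the sum of the dimensions. For $k\le3$ the bound is polynomial in $\delta/N$, for every action of the group. For free actions, the worst-case exponent of $\delta$ is $\Theta(N)$ if $k=4$, but only $\Theta(\log N)$ for each fixed $k\ge5$. Thus, among free actions of a fixed group and for $\delta\ge N^{-O(1)}$, polylogarithmically many digits of the data suffice with high probability, except at order four. The results include rank-deficient equations and extend from groups to matrix algebras.

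**Keywords** Matrix equation · Generalized centro-symmetric solution · Least-norm solution · Smoothed analysis · Reflection

## 1 Introduction

Throughout, spaces are finite-dimensional and Euclidean. We write $\|Z\|$, $\|Z\|_F$ and $Z^+$ for the spectral norm, the Frobenius norm and the Moore–Penrose inverse. Spaces of matrices carry the inner product $\langle Y,Z\rangle=tr(Z^TY)$. The orthogonal projector onto $E$ is $\Pi_E$, and $x_+=\max(x,0)$. For a linear map $Z$, let $\sigma(Z)$ be the minimum of $1$ and the positive singular values of $Z$.

For a symmetric orthogonal matrix $P$, the matrix $X$ is generalized centro-symmetric if $PXP=X$, that is, if it commutes with the algebra spanned by $I$ and $P$. Other symmetries are described in the same way.

**Definition 1.1** Let $\mathcal A$ be a real matrix algebra that contains $I$ and is closed under transposition. Its *order* is $k=\dim\mathcal A$, and $\kappa=\sqrt k$. A *module* is a space on which $\mathcal A$ acts, with $a^T$ acting as the adjoint of $a$. For modules $V,W$, let $\mathrm{Hom}(W,V)$ be the space of linear maps $W\to V$ that commute with $\mathcal A$, and let $h(W,V)$ be its dimension.

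**Definition 1.2** The *size* of a module $E$ is $|E|=\dim E/\kappa$. The module is *balanced* if a direct sum of one or more copies of it is isomorphic to some $\mathcal A^r$.

An orthogonal representation of a group of order $k$ is a module over the group algebra, which has order $k$. We call the action *free* if it is a multiple of the regular representation, and then the module is balanced. For instance, a group of coordinate permutations acts freely if no element except the identity fixes a coordinate.

*Remark 1* Orthogonal complements of submodules are submodules. Transposes, polar factors and singular value truncations of module maps are module maps. The letters $c,K$ denote positive constants that depend only on $k$ and may change from line to line.

**Lemma 1.1** (i) *We have $h(E,E)\ge|E|^2$. If $E$ or $F$ is balanced, then $h(E,F)=|E||F|$.*

(ii) *For a linear map $B:R^p\to W$, define $\hat B\in\mathrm{Hom}(\mathcal A^p,W)$ by $\hat B(a\otimes y)=aBy$. For a suitable inner product on $\mathcal A$, the bijection $B\mapsto\hat B$ satisfies $\|\hat B\|_F=\|B\|_F$ and $\|\hat B\|\le\|B\|\le\kappa\|\hat B\|$.*

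*Proof* By Schur's lemma, $h$ is a positive definite symmetric bilinear form in the multiplicities of the simple modules. Also $h(\mathcal A,E)=\dim E$. These facts and the Cauchy–Schwarz inequality give (i).

For (ii), use the inner product $\chi(a^Tb)$, where $\chi(a)$ is the trace of left multiplication by $a$ on $\mathcal A$. Let $e_1,\dots,e_k$ be an orthonormal basis. Then $\chi(a)=\chi(a\sum e_ie_i^T)$ for all $a$, so $\sum e_ie_i^T=I$. The $e_i^T$ are also orthonormal, so $\sum e_i^Te_i=I$. Now use $\hat B=(e_1B,\dots,e_kB)$, $By=\hat B(I\otimes y)$ and $\chi(I)=k$. □

Given nonzero modules $V,W$, integers $m,p\ge1$, and arbitrary linear maps $A:V\to R^m$ and $B:R^p\to W$, put
$$L=L_{A,B}:\mathrm{Hom}(W,V)\to R^{m\times p},\quad L(X)=AXB,\qquad N=m+p+\dim V+\dim W.$$
The constrained least-squares solution of $AXB=C$ nearest to $X_0\in\mathrm{Hom}(W,V)$ is
$$X^*=X_0+L^+(C-AX_0B).\tag{1}$$
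Its sensitivity to errors is governed by $\sigma(L)$, which can be arbitrarily small. We ask whether this ill-conditioning survives a little noise in the coefficients. Let $\|\bar A\|,\|\bar B\|\le1$ and $0<\delta\le1$, and let
$$A=\bar A+\delta N^{-1/2}G,\qquad B=\bar B+\delta N^{-1/2}H,\tag{2}$$
where the entries of $G$ and $H$ are independent standard Gaussians.

**Problem I** Given $0<\varepsilon<1$, find a lower bound for $\sigma(L)$ that holds with probability at least $1-\varepsilon$, for all sizes and all $\bar A,\bar B$.

**Problem II** Determine whether the exponent of $\delta$ in this bound has the correct order of growth.

Liang, You and Dai [1] compute (1) for consistent equations over generalized centro-symmetric matrices. Their iteration, like that of Peng, Hu and Zhang [2] for symmetric matrices, is a form of Craig's method [3]. Its finite termination assumes exact arithmetic. In practice an iterate is accepted when its residual is small, and justifying this requires a bound for $\sigma(L)$.

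For unstructured systems, Sankar, Spielman and Teng [4] proved a polynomial smoothed bound. In (2), however, an operator with order $N^4$ entries receives only order $N^2$ random numbers. The tube estimates of [5, 6] handle condition numbers that are reciprocal distances to algebraic sets, and $1/\sigma(L)$ is not of this form in $(A,B)$. Banks et al. [7] control the pseudospectrum of a perturbed matrix, which bears on the square Sylvester equation. The closest singular value estimates are those of Cook, Guionnet and Husson [8], Han [9] and Collins et al. [10]. They concern sums of Kronecker products in which one factor has fixed size, whereas both factors grow here.

Our answers, proved in Theorems 2.1 and 3.1, are as follows. The last column holds for small $\delta$, for an infinite family of sizes and suitable $\bar A,\bar B$, with probability at least $1-2e^{-N}$.

| Order | Modules $V,W$ | Problem I: $\sigma(L)\ge$ | Problem II: $\sigma(L)\le$ |
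|---|---|---|---|
| $k\le3$ | arbitrary | $(\varepsilon\delta/N)^{K}$ | |
| $k=4$ | balanced | $(\varepsilon\delta/2^N)^{KN}$ | $\delta^{cN}$ |
| $k\ge5$ | balanced | $(\varepsilon\delta/N)^{K\log N}$ | $\delta^{c\log N}$ |

The three rows correspond to finite, tame and wild representation type. Our reduction is a quantitative form of the reflection functors of Bernstein, Gel'fand and Ponomarev [11]. The dimension counts are approximate versions of those of Schofield [12]. Excluding degenerate vectors by nets follows Rudelson and Vershynin [13]; see also [9]. Section 3 uses the link between low-rank approximation and singular value decay, as in Beckermann and Townsend [14].

Section 2 solves Problem I and Section 3 solves Problem II, under the hypotheses in the table. Section 4 gives examples, one of which shows that balance cannot be omitted in the last row.

## 2 A reduction method for solving Problem I

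We first show that every pair $(A,B)$ has *one* well-conditioned pair nearby. We then deduce that *most* nearby pairs are well-conditioned.

Call $\mathfrak s=(V,m;W,p)$ the *shape* of $(A,B)$, and put $v=|V|$ and $w=|W|$. The *rank* of $\mathfrak s$ is the largest rank of $L_{A,B}$, which is attained by almost all pairs. A shape is *trivial* if one of its entries is zero. Replacing $(A,B)$ by $(B^T,A^T)$ exchanges the two halves of the shape and preserves the singular values of $L$.

Let $W'$ and $V'$ be the kernels of maps of maximal rank in $\mathrm{Hom}(\mathcal A^p,W)$ and $\mathrm{Hom}(\mathcal A^m,V)$. Define the *reflections*
$$\mathcal R_1\mathfrak s=(V,(\dim V-m)_+;W',p),\qquad \mathcal R_2\mathfrak s=(V',m;W,(\dim W-p)_+).$$
If $V,W$ are balanced, so are $V',W'$, with $|V'|=(\kappa m-v)_+$ and $|W'|=(\kappa p-w)_+$.

**Algorithm 2.1**

*Step 1:* Input a shape, with $V,W$ balanced if $k\ge4$.

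*Step 2:* If the shape is trivial, stop.

*Step 3:* If $k\le3$, apply the next reflection in the sequence $\mathcal R_1,\mathcal R_2,\mathcal R_1,\dots$ and go to Step 2.

*Step 4:* Apply $\mathcal R_1$ if $m>\kappa v/2$, or $\mathcal R_2$ if $v>\kappa m/2$. If neither holds, apply $\mathcal R_1$ if $w\ge\kappa p$, or $\mathcal R_2$ if $p\ge\kappa w$. If a reflection was applied, go to Step 2. Otherwise stop.

A nontrivial output has balanced modules and satisfies
$$2/\kappa\le m/v\le\kappa/2,\qquad 1/\kappa<p/w<\kappa .\tag{3}$$
We call such a shape *reduced*.

**Lemma 2.1** *If $k\le3$, the algorithm reaches a trivial shape within five reflections. If $k=4$ and $m\ne v$, it does so within $KN$ reflections. If $k\ge5$, it stops within $K\log N$ reflections, at a shape of total dimension at most $N^K$.*

*Proof* For $k\le3$ we have $\mathcal A\otimes\mathbb C\cong\mathbb C^k$. Let $r_i$ be the multiplicities in $V\otimes\mathbb C$. Five reflections produce
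$$m_1=\Big(\sum r_i-m\Big)_+,\quad r_i'=(m_1-r_i)_+,\quad m_2=\Big(\sum r_i'-m_1\Big)_+,\quad r_i''=(m_2-r_i')_+,\quad m_3=\Big(\sum r_i''-m_2\Big)_+ .$$
We show that $m_3=0$. This is clear if at most one $r_i''$ is positive. Otherwise $m_2>0$, so $\sum r_i'=m_1+m_2$. If exactly two $r_i''$ are positive, the corresponding $r_i'$ have sum at least $m_2$, since each $r_i'\le m_1$. Hence $m_3=0$. If three are positive, then $\sum r_i''-m_2=\sum r_i'-2m_1$. This is nonpositive when some $r_i'$ vanishes, and otherwise it equals $m_1-\sum r_i\le0$.

For $k=4$, the difference $|m-v|\ge1/2$ is preserved until the shape is trivial, and each step lowers $\max(m,v)$ by this amount.

For $k\ge5$, consecutive uses of the first two rules of Step 4 alternate. From one use to the next, $\max(m,v)$ is divided by at least $\kappa/2>1$. Either of the last two rules gives a trivial shape. Finally, a reflection multiplies the total dimension by at most $k+1$. □

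Say that a shape is *$(\eta,\gamma)$-good* if, for every pair with $\|A\|,\|B\|\le\kappa$, we can change $A$ and $B$ by at most $\eta$ in spectral norm so that $L$ has the rank of the shape and $\sigma(L)\ge\gamma$. Trivial shapes are $(\eta,1)$-good.

**Lemma 2.2** *If $\eta\le1/2$ and a reflection of $\mathfrak s$ is $(\eta,\gamma)$-good, then $\mathfrak s$ is $(4k\eta,\eta^2\gamma/9)$-good. Moreover, with $m'=(\dim V-m)_+$,*
$$\operatorname{rank}\mathfrak s-\operatorname{rank}\mathcal R_1\mathfrak s=p\dim V-h(W',V)-m'p.\tag{4}$$

*Proof* By transposition it suffices to treat $\mathcal R_1$. Suppose first that $A$ and $\hat B$ have maximal rank. Call a pair $(A',B')$ of shape $\mathcal R_1\mathfrak s$ a *complement* of $(A,B)$ if $A'^T$ and $(\hat B')^T$ are isometries onto $\ker A$ and $\ker\hat B$.

In the space of linear maps $R^p\to V$, let $\mathcal S=\{XB:X\in\mathrm{Hom}(W,V)\}$, and let $\mathcal T$ consist of the maps with range orthogonal to $\ker A$. Under Lemma 1.1(ii), $\mathcal S$ corresponds to the module maps that vanish on $\ker\hat B$. Hence $X'\mapsto X'B'$ is an isometry onto $\mathcal S^\perp$, and $L_{A',B'}$ has the singular values of $\Pi_{\mathcal T^\perp}|_{\mathcal S^\perp}$.

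On the other hand, $L_{A,B}$ is the surjection $X\mapsto XB$ onto $\mathcal S$, followed by $\Pi_{\mathcal T}|_{\mathcal S}$, followed by multiplication by $A$, which is injective on $\mathcal T$. The pairs $(\mathcal S,\mathcal T)$ and $(\mathcal S^\perp,\mathcal T^\perp)$ have the same principal angles in $(0,\pi/2)$. Therefore
$$\sigma(L_{A,B})\ge\sigma(A)\,\sigma(\hat B)\,\sigma(L_{A',B'}).\tag{5}$$
The space $\mathcal S\cap\mathcal T^\perp$ is both the kernel of $\Pi_{\mathcal T}|_{\mathcal S}$ and the cokernel of $\Pi_{\mathcal T^\perp}|_{\mathcal S^\perp}$. So the ranks of $L_{A,B}$ and $L_{A',B'}$ differ by $\dim\mathcal S-\dim\mathcal T^\perp$, which is the right side of (4).

Now take any pair with norms at most $\kappa$. Extend the polar factors of $A$ and $\hat B$ to partial isometries of maximal rank, the second being a module map, and add $\eta$ times these. We obtain $A_1,\hat B_1$ of maximal rank with $\sigma(A_1),\sigma(\hat B_1)\ge\eta$. A complement $(A',B')$ of $(A_1,B_1)$ has norms at most $\kappa$. Let $(A'',B'')$ be the nearby pair given by the hypothesis, and put
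$$A_2=A_1\big[I+(A''-A')^TA'\big]^{-1},\qquad \hat B_2=\hat B_1\big[I+(\hat B''-\hat B')^T\hat B'\big]^{-1}.$$
Both brackets are within $\eta$ of $I$. Hence $(A_2,B_2)$ is within $4k\eta$ of $(A,B)$, and $\sigma(A_2),\sigma(\hat B_2)\ge2\eta/3$.

The kernels of $A_2$ and $\hat B_2$ are the row spaces of $A''$ and $\hat B''$. Thus the polar factors of $A''$ and $\hat B''$ define a complement of $(A_2,B_2)$. The positive definite factors have eigenvalues in $[1/2,3/2]$. So the operator of this complement has maximal rank and $\sigma\ge4\gamma/9$, and (5) gives the stated bound. Since the rank difference is the same for almost all pairs, $L_{A_2,B_2}$ has maximal rank and (4) holds. □

The next three lemmas treat a reduced shape with $k\ge5$. Fix a pair with norms at most $\kappa$, and fix $\eta\le1/2$. Add independent Gaussian entries of standard deviation $s=\eta/(10N)$, and call the result $(A,B)$. By Markov's inequality, the event $\mathcal E$ that both perturbations have norm at most $\eta$ has probability at least $0.99$.

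By Lemma 1.1(ii), the adjoint of $L$ is $L^*(Y)=\widehat{A^T}(I\otimes Y)\hat B^T$. We can therefore write both $L$ and $L^*$ as
$$\Lambda(X)=\mathbf A\,\Phi(X)\,\mathbf B^T,\qquad X\in\mathrm{Hom}(W,V),\quad \mathbf A\in\mathrm{Hom}(\Phi V,M),\quad \mathbf B\in\mathrm{Hom}(\Phi W,M').$$
Here a plain vector space is regarded as a balanced module over $R$, with size equal to its dimension.

- For $L$, the operation $\Phi$ forgets the action of $\mathcal A$, and $\mathbf A=A$, $\mathbf B=B^T$.
- For $L^*$, we take $\Phi E=\mathcal A\otimes E$, $\mathbf A=\widehat{A^T}$ and $\mathbf B=\hat B$. The spaces $R^m,R^p$ are renamed $V,W$, and the original modules are renamed $M,M'$.

In Lemmas 2.3 and 2.4, $v,w,m,p$ denote the sizes of $V,W,M,M'$. In both cases these modules are balanced and (3) holds. The operation $\Phi$ preserves products, transposes and spectral norms, and every $\Phi E$ is balanced of size $\kappa|E|$. The maps $\mathbf A,\mathbf B$ are independent Gaussians in their spaces, with covariance $s^2I$. On $\mathcal E$ their norms are at most $2\kappa$.

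Let $Z_t$ be the truncation of $Z$ to its singular values exceeding $t$, and let $\operatorname{rk}_tZ$ be the size of the range of $Z_t$. The minimax principle gives
$$\operatorname{rk}_{t+t'}(Z+Z')\le\operatorname{rk}_tZ+\operatorname{rk}_{t'}Z',\qquad \operatorname{rk}_{tt'}(ZZ')\ge\operatorname{rk}_tZ+\operatorname{rk}_{t'}Z'-|F|,\tag{6}$$
where $F$ is the middle space of the product.

**Lemma 2.3** *Let $0<\theta<1$ and $t=s^{K/\theta}$, with $K$ large. On $\mathcal E$, outside an event of probability $0.01$, every submodule $E\subset V$ satisfies*
$$(\kappa\rho-a)(m-a)\le\rho(v-\rho)+\theta\rho v,\qquad \rho=|E|,\quad a=\operatorname{rk}_t(\mathbf A\Pi_{\Phi E}),\tag{7}$$
*and the same holds with $W,\mathbf B,w,p$ in place of $V,\mathbf A,v,m$.*

*Proof* We first show that, for $0<y\le1$, the submodules of $V$ of size $\rho$ have a $y$-net, in the distance $\|\Pi_E-\Pi_{E'}\|$, of cardinality at most
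$$s^{-K\rho v}y^{-\rho(v-\rho)}.\tag{8}$$
Take submodules $E_i\cong E$ at mutual distances greater than $y$, with module isometries $U_i:E\to E_i$. Consider the sets
$$\{U_iZ+Y:\ Z\in\mathrm{Hom}(E,E),\ \|Z-I\|\le\tfrac12,\ Y\in\mathrm{Hom}(E,E_i^\perp),\ \|Y\|\le y/4\}.$$
Their elements have ranges within $y/2$ of $E_i$, so the sets are disjoint. Each lies in the spectral ball of radius $2$ in $\mathrm{Hom}(E,V)$ and occupies a fraction at least $8^{-\rho v}y^{h(E,E_i^\perp)}$ of it. By Lemma 1.1, $h(E,E_i^\perp)\le\rho(v-\rho)$. There are at most $(N+1)^k$ isomorphism types, and $\rho v\ge1/k$ if $\rho>0$. This proves (8).

Next fix submodules $F\subset\Phi V$ and $F'\subset M$, one of them balanced. Then $\Pi_{F'}\mathbf A\Pi_F$ has $|F||F'|$ independent Gaussian coordinates. If its norm is at most $y$, each coordinate has modulus at most $y\sqrt N$. Hence
$$\Pr\big(\|\Pi_{F'}\mathbf A\Pi_F\|\le y\big)\le(y/s^2)^{|F||F'|}.\tag{9}$$

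Suppose that $E$ violates (7). There is a submodule $J\subset M$ of size $a\le\kappa\rho$ with $\|\Pi_{J^\perp}\mathbf A\Pi_{\Phi E}\|\le t$. On $\mathcal E$, replacing $E,J$ by points of $t$-nets changes this bound to $Kt$. By (8) and (9), the probability for given $\rho,a$ is at most
$$s^{-K\rho v}\,t^{\,\kappa\rho(m-a)-a(m-a)-\rho(v-\rho)}\le(s^{-K}t^\theta)^{\rho v}.$$
Sum over the at most $(N+1)^2$ values of $(\rho,a)$, and argue likewise for $\mathbf B$. □

**Lemma 2.4** *Let $\lambda>0$ be sufficiently small in terms of $k$, and take $\theta=\lambda^4$ in Lemma 2.3. There is $\tau=s^{K_\lambda\log N}$, with $K_\lambda$ depending only on $k,\lambda$, for which the following holds outside a further event of probability $0.01$. If $mp\ge vw/(1+\lambda)$, $\|X\|=1$ and $\|\Lambda(X)\|\le\tau$, then*
$$mp<(1+\lambda)vw\qquad\text{and}\qquad\operatorname{rk}_\tau X\ge(1-K\sqrt\lambda)\min(v,w).$$

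*Proof* Put
$$\nu=\min(v,w),\qquad \xi=m/v,\qquad \mu=\min\{mp/(vw),\,1+\lambda\},\qquad \zeta=\mu/\xi\le p/w.$$
By (3), $\xi+1/\xi\le\kappa/2+2/\kappa<\kappa$. This is where $k\ge5$ is used. Since $\zeta$ is within a factor $1+\lambda$ of $1/\xi$,
$$\xi+1/\xi,\quad \zeta+1/\zeta,\quad 1/\xi+1/\zeta\ \le\ \kappa-c.\tag{10}$$

*Growth of small ranks.* Let $y\le1/2$, and let $E,E'$ be the column and row spaces of $X_y$. They have the same size $\rho\ge1/\kappa$. Put $a=\operatorname{rk}_t(\mathbf A\Pi_{\Phi E})$ and $b=\operatorname{rk}_t(\mathbf B\Pi_{\Phi E'})$. If $\rho\le c_0\nu$ for a small constant $c_0$, then (6), (7) and (10) give
$$\operatorname{rk}_{t^2y}\Lambda(X_y)\ge a+b-\kappa\rho\ge\Big(\kappa-\frac{1+\theta}{\xi-\kappa c_0}-\frac{1+\theta}{\zeta-\kappa c_0}\Big)\rho\ge c\rho .$$
Let $y'=t^3y$. If $\|\Lambda(X)\|\le y'$, then $\|\Lambda(X_{y'})\|\le Ky'\le t^2y$. So the range of $\Lambda(X_{y'}-X_y)$ has size at least $c\rho$, and $\operatorname{rk}_{y'}X\ge(1+c/\kappa)\rho$. Starting from $y=1/2$ and repeating at most $K\log N$ times, we find that
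$$\operatorname{rk}_{\tau_0}X>c_0\nu\quad\text{whenever }\|\Lambda(X)\|\le\tau_0:=t^{K\log N}.$$

*Choice of a scale.* Put $\tau_{j+1}=\tau_j^{1/\theta}$ and $\tau=\tau_{\lceil2\kappa/\theta\rceil+2}$. The numbers $a_j=\operatorname{rk}_{\tau_j}(\mathbf A\Phi(X))$ are nondecreasing and at most $\kappa\nu$. Hence $a_{j+2}-a_j\le\theta\nu$ for some $j\le2\kappa/\theta$.

From now on let $y=\tau_{j+1}$, define $E,E',\rho,b$ as above, and let $a=a_{j+2}$. Then $\rho>c_0\nu$. Let $J$ be the range of the truncation of $\mathbf A\Phi(X)$ at $\tau_{j+2}$. Since $\tau_{j+2}\le y^2$ and $\|X_y^+\|\le1/y$,
$$\|\Pi_{J^\perp}\mathbf A\Pi_{\Phi E}\|\le y,\qquad |J|=a.\tag{11}$$

*A joint dimension count.* We claim that, outside an event of probability $0.01$, every such $X$ satisfies
$$\Delta:=(\kappa\rho-a)(m-a)+pa-\rho(v+w-\rho)\le K\theta vw.\tag{12}$$
Approximate $E,J$ by points $E^\circ,J^\circ$ of $y$-nets. Choose $X^\circ$ in a $y$-net of the unit ball of $\mathrm{Hom}(W,E^\circ)$ with $\|X-X^\circ\|\le3y$. For given $j,\rho,a$, the number of triples $(E^\circ,J^\circ,X^\circ)$ is at most
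$$s^{-Kvw}y^{-\rho(v+w-\rho)-a(m-a)}.$$
The chosen triple satisfies
$$\|\Pi_{(J^\circ)^\perp}\mathbf A\Pi_{\Phi E^\circ}\|\le Ky,\qquad \operatorname{rk}_{\tau_j/2}(\mathbf A\Phi(X^\circ))\ge a-\theta\nu,\qquad\|\Lambda(X^\circ)\|\le Ky.$$
For a fixed triple, the first condition has probability at most $(Ky/s^2)^{\kappa\rho(m-a)}$. The other two force $\|\mathbf B\Pi_F\|\le Ky^{1-\theta}$ for a submodule $F$ that depends only on $\mathbf A$ and has size at least $a-\theta\nu$. Given $\mathbf A$, this has probability at most $(Ky^{1-\theta}/s^2)^{(a-\theta\nu)p}$.

Now $s\ge y^\theta$, and $\rho m$, $ap$ and $\nu p$ are at most $Kvw$. The union bound over triples is therefore at most $y^{\Delta-K_1\theta vw}$, where $K_1$ depends only on $k$. If $\Delta\ge(K_1+1)\theta vw$, this is at most $\tau_0^{1/k}$. Summing over at most $KN^2/\theta$ values of $(j,\rho,a)$ proves the claim.

*Exclusion of intermediate ranks.* We have $\operatorname{rk}_{\tau_j/2}(\mathbf A\Phi(X_y))\ge a-\theta\nu$ and $\|\Lambda(X_y)\|\le Ky\le t\tau_j/2$. Thus (6), with middle space $\Phi E'$, gives $b\le\kappa\rho-a+\theta\nu$. By (12),
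$$b(m-a)+pa\le\rho(v+w-\rho)+K\theta vw.$$
This remains true when $p$ is lowered to $\zeta w$ and $b$ to $\min(b,\zeta w)$. Put
$$\alpha=\frac am,\quad \beta=\min\Big(\frac b{\zeta w},1\Big),\quad x=\frac\rho v,\quad x'=\frac\rho w,\quad Q=(1-x)(1-x').$$
We obtain
$$\mu\,[1-(1-\alpha)(1-\beta)]\le1-Q+K\theta.\tag{13}$$

By (11), $\alpha\ge\alpha_E:=\operatorname{rk}_t(\mathbf A\Pi_{\Phi E})/m$. Let $g(u)=\xi(\kappa x-\xi u)(1-u)$. Then (7) gives $g(\alpha_E)\le x(1-x)+\theta$. Let $u_0=x+c_1x(1-x)$, with $c_1$ a small constant. By (10), both linear factors of $g$ are nonnegative at $u_0$, and $g(u_0)\ge x(1-x)$. Hence $g(u_0-d)\ge x(1-x)+\xi^2d^2$ for $d\ge0$, and it follows that
$$1-\alpha\le(1-x)(1-c_1x)+K\sqrt\theta .$$
The same bound holds for $\beta,x'$. Indeed, either $\beta=1$, or (7) for $\mathbf B$ remains true with $\zeta w$ in place of $p$.

Since $\max(x,x')=\rho/\nu>c_0$, substitution in (13) yields
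$$(\mu-1)(1-Q)+\mu c_0c_1Q\le K\lambda^2.$$
As $1-Q\ge c_0$, the value $\mu=1+\lambda$ is impossible for small $\lambda$. As $\mu\ge1-\lambda$, we also get $(1-\rho/\nu)^2\le Q\le K\lambda$. □

**Lemma 2.5** *For $k\ge5$, a reduced shape has rank $\min(mp,vw)$ and is $(\eta,(\eta/N)^{K\log N})$-good for all $0<\eta\le1/2$.*

*Proof* Fix a small $\lambda$, depending only on $k$. On an event $\mathcal E'\subset\mathcal E$ of probability at least $0.95$, Lemmas 2.3 and 2.4 apply to both $L$ and $L^*$. Let $\varphi(z)$ be the $\min(mp,vw)$-th largest singular value of $L_z$, where $z=(A,B)$.

Suppose that $z\in\mathcal E'$ and $\varphi(z)\le\tau/N$. Choose $X,Y$ of unit Frobenius norm with $L(X)=\varphi Y$ and $L^*(Y)=\varphi X$, and apply Lemma 2.4 to $X/\|X\|$ and $Y/\|Y\|$. It shows first that $mp/(vw)$ lies between $1/(1+\lambda)$ and $1+\lambda$. It then gives, with $\omega=K\sqrt\lambda$,
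$$\operatorname{rk}_{\tau/N}X\ge(1-\omega)\min(v,w),\qquad\operatorname{rk}_{\tau/N}Y\ge(1-\omega)\min(m,p).$$
Assume $v\le w$. By (7) with $E=V$, we have $\operatorname{rk}_tA\ge m-\sqrt\theta\,v$. By (3) and (6), the number of singular values of $Y^TAX$ exceeding $\gamma_0=t\tau^2/N^2$ is at least
$$\big((1-\omega)/\kappa-\sqrt\theta-\kappa\omega\big)v>0 .$$
If $w\le v$, the same argument applies to $YB^TX^T$. These two matrices are, up to transposition, the derivatives of $\langle Y,AXB\rangle$ with respect to $B$ and $A$. So, with $X,Y$ held fixed,
$$\|\nabla_z\langle Y,L_z(X)\rangle\|\ge\gamma_0.\tag{14}$$

Suppose the rank of the shape were less than $\min(mp,vw)$. Choose $z\in\mathcal E'$ at which this rank is attained. The rank is constant near $z$, so $X$ extends to a smooth family of kernel vectors. Differentiating and pairing with $Y\in\ker L^*$ contradicts (14). Hence $\varphi>0$ almost everywhere.

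The function $\varphi$ is locally Lipschitz. One of the functions $\|L_{z'}(X)\|_F$ and $\|L_{z'}^*(Y)\|_F$ bounds $\varphi(z')$ from above, with equality at $z$. So wherever $\varphi$ is positive and differentiable, its gradient is the one in (14).

On a coordinate line, $\varphi$ takes almost every value $y$ at most $2N^2$ times, because $\det(L^*L-y^2I)$ has at most this degree there. By the area formula, $|\partial_i\varphi|\,1_{\{\varphi\le\gamma\}}$ has expectation at most $2N^2\gamma/s$. There are at most $N^2$ coordinates. For $\gamma\le\tau/N$, Markov's inequality and (14) therefore give
$$\Pr(\mathcal E',\ \varphi\le\gamma)\le2N^5\gamma/(s\gamma_0).$$
Take $\gamma=s\gamma_0/(4N^5)\ge(\eta/N)^{K\log N}$. Then some point of $\mathcal E'$ has $\varphi>\gamma$. □

The passage from one good pair to most pairs uses a variant of the tube estimates in [5, 6]. We include a proof because complex zeros are needed.

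**Lemma 2.6** *Let $z\in R^D$ be Gaussian with covariance $s^2I$, and let $q\ne0$ be a real polynomial of degree at most $d$. The probability that $q$ has a complex zero within distance $r$ of $z$ is at most $200Dd^2r/s$.*

*Proof* Put $r'=100Ddr$ and fix $u\neq0$ in the real unit ball. Conditioning on the component of $z$ orthogonal to $u$, we see that $t\mapsto q(z+tu)$ has a complex root with $|t|\le r'$ with probability at most $dr'/s$. Hence, outside an event of probability $2dr'/s$, there is no such root for at least half of the vectors $u$, by volume.

For these $u$, the homogeneous Taylor terms $q_j$ of $q$ at $z$ satisfy $|q_j(u)|\le|q(z)|(d/r')^j$. By the Brudnyi–Ganzburg inequality [15], a real polynomial of degree $j$ on a convex body in $R^D$ is bounded by $(4D/\vartheta)^j$ times its largest modulus on a subset of relative volume $\vartheta$. Passing from the real to the complex unit ball costs a further factor $(2e)^j$, by polarization. Thus, for complex $u$ with $\|u\|\le r$,
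$$|q(z+u)-q(z)|\le|q(z)|\sum_{j\ge1}(16e/100)^j<|q(z)| .$$ □

One case is not covered by the reflections.

**Lemma 2.7** *Let $k=4$, let $V,W$ be balanced, and let $m=v$ and $p=w$. In the model* (2), *$\sigma(L)\ge(\varepsilon\delta/N)^{KN}$ with probability at least $1-\varepsilon$.*

*Proof* The algebra $\mathcal A\otimes\mathbb C$ is $\mathbb C^{2\times2}$ or $\mathbb C^4$. In both cases we choose unitary bases adapted to it and reduce $AXB=C$ to a Sylvester equation
$$SZ-ZT=C'.\tag{15}$$

In the first case the equation is $A_1ZB_1+A_2ZB_2=C$ with square coefficients. Take $S=A_2^{-1}A_1$ and $T=-B_2B_1^{-1}$.

In the second case it is $\sum_{i=1}^4A_iX_iB_i=C$, where $A_i$ is $m\times\frac m2$ and $B_i$ is $\frac p2\times p$. For $i=2,3$ write
$$(A_1\ A_4)^{-1}A_i=\begin{pmatrix}A_i'\\A_i''\end{pmatrix},\qquad B_i\begin{pmatrix}B_1\\B_4\end{pmatrix}^{-1}=(B_i'\ B_i'').$$
After multiplication by these two inverses, the diagonal blocks of the equation determine $X_1,X_4$. The other blocks read
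$$A_2'X_2B_2''+A_3'X_3B_3''=C_{12},\qquad A_2''X_2B_2'+A_3''X_3B_3'=C_{21}.$$
Eliminating $X_2$ gives (15) with
$$Z=X_3,\qquad S=(A_3')^{-1}A_2'(A_2'')^{-1}A_3'',\qquad T=B_3''(B_2'')^{-1}B_2'(B_3')^{-1}.$$

Call the matrices inverted above *pivots*. Call a complex pair *regular* if the pivots and $L$ are invertible. When the pivots are invertible, this means that $S$ and $T$ have disjoint spectra. Regular pairs exist, since the blocks can be prescribed freely. Multiplying determinants and clearing denominators shows that the other pairs form the zero set of a polynomial $q$ of degree at most $KN^2$.

Apply Lemma 2.6 to $q\bar q$, where $\bar q$ has the conjugate coefficients. With probability at least $1-\varepsilon$, all complex pairs within $r=(\varepsilon\delta/N)^K$ of $(A,B)$ are regular, and $\|A\|,\|B\|\le1/r$. Any change of a pivot is realized by a change of $(A,B)$ at most $K/r$ times as large. So the inverses of the pivots have norms at most $r^{-K}$.

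We can also replace $S$ by $S+yI$, keeping $T$ fixed, through a change of size $|y|r^{-K}$ in $A_1$ or $A_3$, respectively. Hence the spectra of $S$ and $T$ are at least $r^K$ apart. In Schur bases the operator in (15) is $\mathcal D+\mathcal U$, where $\mathcal D$ is diagonal, $\|\mathcal D^{-1}\|,\|\mathcal U\|\le r^{-K}$, and $(\mathcal D^{-1}\mathcal U)^{m+p}=0$. The finite Neumann series gives $\|L^{-1}\|\le r^{-KN}$. □

**Theorem 2.1** *Let $A,B$ be given by* (2), *and let $0<\varepsilon<1$. If $k\ge4$, assume that $V$ and $W$ are balanced. Then $\sigma(L)\ge\gamma$ with probability at least $1-\varepsilon$, where*
$$\gamma=\begin{cases}(\varepsilon\delta/N)^K,&k\le3,\\ (\varepsilon\delta/2^N)^{KN},&k=4,\\ (\varepsilon\delta/N)^{K\log N},&k\ge5.\end{cases}$$

*Proof* If $k=4$, Lemma 2.7 and transposition allow us to assume $m\ne v$. Let Algorithm 2.1 use $\ell$ reflections, and put
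$$\eta=\varepsilon^2\delta/(6400N^8),\qquad \eta_0=(4k)^{-\ell}\eta.$$
The output is $(\eta_0,\gamma_1)$-good. Here $\gamma_1=1$ if it is trivial, and $\gamma_1=(\eta_0/N)^{K\log N}$ otherwise, by Lemmas 2.1 and 2.5. By Lemma 2.2, the input shape is $(\eta,(\eta_0^2/9)^\ell\gamma_1)$-good. The bounds for $\ell$ in Lemma 2.1 show that it is $(\eta,\gamma)$-good.

We may assume that the rank $\varrho$ of the shape is positive. Let $\varphi(z)$ be the $\varrho$-th largest singular value of $L_z$. With probability at least $1-\varepsilon/2$, we have $\|A\|,\|B\|\le N/\varepsilon$. By scaling, there is then a pair $z'$ with $\varphi(z')\ge\gamma$ at Euclidean distance at most $r=N^{3/2}\eta/\varepsilon$ from $z=(A,B)$.

If $\varphi(z)<\gamma$, the segment from $z$ to $z'$ contains a zero of
$$q=\det(L^*L-\gamma^2I).$$
This polynomial has degree at most $4N^2$ in at most $N^2$ variables, and $q(0)\ne0$. By Lemma 2.6, it has a zero within $r$ of $z$ with probability at most $3200N^8\eta/(\varepsilon\delta)=\varepsilon/2$. □

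**Corollary 2.1** *Under the hypotheses of Theorem 2.1, the following hold with probability at least $1-2\varepsilon$.*

(i) *If the constrained equation is consistent and $X-X_0$ lies in the range of $L^*$, then $\|X-X^*\|_F\le\|C-AXB\|_F/\gamma$.*

(ii) *If $\|C\|_F,\|X_0\|_F\le1$, then changing $A,B,C$ by at most $u\le\gamma\varepsilon/(6N)$ in Frobenius norm changes $X^*$ by at most $K(N/\varepsilon)^3u/\gamma^2$.*

*Proof* Part (i) follows from $\sigma(L)\ge\gamma$. For (ii), we may assume that $\|A\|,\|B\|\le N/\varepsilon$ and that $L$ has maximal rank. The new operator $\tilde L$ satisfies $\|\tilde L-L\|\le3Nu/\varepsilon\le\gamma/2$. Its rank can neither fall nor rise, and $\|\tilde L^+\|\le2/\gamma$. Now apply to (1) Wedin's bound [16] for operators of equal rank, $\|\tilde L^+-L^+\|\le2\|\tilde L^+\|\|L^+\|\|\tilde L-L\|$. □

Part (i) applies to the exact iterates of [1] started at $X_0$, and tells us which residual tolerance is sufficient. By part (ii), the number of digits lost in rounding the data is $O(\log(N/\varepsilon\delta))$ for $k\le3$. It is $O(\log N\,\log(N/\varepsilon\delta))$ for balanced modules with $k\ge5$.

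## 3 The solution of Problem II

We start from a well-conditioned equation, add one row to $A$ and remove one column from $B$. The resulting ill-conditioning persists on a whole neighborhood.

**Theorem 3.1** *Let $k\ge4$. There are positive constants $c,\delta_0,j_0$, depending only on $k$, with the following property. For $j\ge j_0$, let*
$$V=W=\mathcal A^{2j},\qquad m=4j+1,\qquad p=kj-1 .$$
*There are $\bar A,\bar B$ of norm at most $1$ such that, for $0<\delta\le\delta_0$, almost every pair with $\|A-\bar A\|,\|B-\bar B\|\le3\delta$ satisfies*
$$\sigma(L)\le\delta^{cN}\quad\text{if }k=4,\qquad\qquad\sigma(L)\le\delta^{c\log N}\quad\text{if }k\ge5 .$$
*In the model* (2), *these bounds hold with probability at least $1-2e^{-N}$.*

*Proof* We first show that $\dim\ker L\le1$ for almost all pairs. For $k\ge5$ the shape is reduced and $mp\ge vw$, so $L$ is injective by Lemma 2.5. For $k=4$, let $\mathfrak s_r=(\mathcal A^r,2r+1;\mathcal A^r,2r-1)$. For $r\ge2$ we have $\mathcal R_2\mathcal R_1\mathfrak s_r=\mathfrak s_{r-1}$. By (4) and its transposed form,
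$$\operatorname{rank}\mathfrak s_r-\operatorname{rank}\mathfrak s_{r-1}=(4r-1)+(4r-3).$$
Also $\operatorname{rank}\mathfrak s_1=3$ by (4). Thus $\operatorname{rank}\mathfrak s_r=4r^2-1$, so $L$ is surjective with a one-dimensional kernel.

Choose a real pair $(A_0,B_0)$ of shape $(\mathcal A^2,4;\mathcal A^2,k)$, with norms at most $1$, whose operator is invertible. For $k\ge5$ it exists by Lemma 2.5. For $k=4$ choose a real regular pair, in the sense of the proof of Lemma 2.7. There are finitely many algebras of order $k$ up to isomorphism, so constants depending on this choice depend only on $k$.

Put $A_*=I_j\otimes A_0$, $B_*=I_j\otimes B_0$ and $L_*=L_{A_*,B_*}$. This operator acts blockwise, so $\|L_*^{-1}\|\le K$. Let $\bar A$ be $A_*$ with a zero row appended, and let $\bar B$ be $B_*$ without its last column.

Given $(A,B)$ as in the statement, delete the last row $a^T$ of $A$, and append the missing column of $B_*$ to $B$. The operator $\mathcal M$ of this new pair satisfies $\|\mathcal M-L_*\|\le K\delta$. Hence $\|\mathcal M\|,\|\mathcal M^{-1}\|\le K$.

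Say that an operator on matrices has *length* at most $n$ if it is a sum of $n$ maps $Y\mapsto UYU'$, possibly with complex coefficients. We claim that, for every $\ell\ge1$, the operator $\mathcal M^{-1}$ is within $K(K\delta)^\ell$ of one of length at most
$$n_\ell=K^\ell\quad(k\ge5),\qquad\qquad n_\ell=K\ell\quad(k=4).$$

For $k\ge5$, note that $L_*^{-1}$ has length at most $K$ and $\mathcal M$ has length one. So the truncated series $\sum_{i<\ell}(I-L_*^{-1}\mathcal M)^iL_*^{-1}$ suffices.

For $k=4$, use the reduction to (15). All its other steps have bounded length and norm. The matrices $S,T$ are within $K\delta$ of $I_j\otimes S_0$ and $I_j\otimes T_0$, where $S_0,T_0$ have order at most four and disjoint spectra. If $f$ is the characteristic polynomial of $S_0$, then $\|f(S)\|\le K\delta$ and $\|f(T)^{-1}\|\le K$. Telescoping (15) gives polynomials $g_i$ with
$$f(S)^\ell Z-Zf(T)^\ell=\sum_{i<4\ell}S^iC'g_i(T).$$
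Multiply on the right by $f(T)^{-\ell}$. This expresses $Z$ by at most $4\ell$ terms in $C'$, with error at most $(K\delta)^\ell\|Z\|_F$. Since $Z$ is a block of the solution and $\|\mathcal M^{-1}\|\le K$, the claim follows.

Let $e$ be the last coordinate vector of $R^{kj}$, and put $X(y)=\mathcal M^{-1}(ye^T)$ for $y\in R^{4j}$. Then $\|X(y)\|_F\ge c\|y\|$. All rows of $AX(y)B$ vanish except the last, which is $a^TX(y)B$. A term $Y\mapsto UYU'$ contributes $(a^TUy)(e^TU'B)$ to this row, a map of rank at most one in $y$. Hence $y\mapsto L(X(y))$ is within $K(K\delta)^\ell$ of a map of rank at most $n_\ell$.

Choose the largest $\ell$ with $n_\ell\le4j-3$. Then $\ell\ge cN$ for $k=4$, and $\ell\ge c\log N$ for $k\ge5$. On some three-dimensional real subspace,
$$\|L(X)\|_F\le K(K\delta)^\ell\|X\|_F\le\delta^{\ell/2}\|X\|_F .\tag{16}$$
Since $\dim\ker L\le1$, we conclude that $\sigma(L)\le\delta^{\ell/2}$. Finally, the standard Gaussian norm estimate gives $\|G\|,\|H\|\le3\sqrt N$ with probability at least $1-2e^{-N}$. □

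For $k=4$ these equations are consistent for every $C$. Nevertheless, a change in $C$ of norm at most $\delta^{cN}$ can move the least-norm solution by $1$. This loss of accuracy belongs to the problem, whichever algorithm is used.

## 4 Several examples

**Example 1** Let $X$ be a centro-symmetric matrix of order $8$, and let $m=p=6$. There are $32$ unknowns and $36$ equations. Algorithm 2.1 gives
$$(\mathcal A^4,6;\mathcal A^4,6)\to(\mathcal A^4,2;\mathcal A^2,6)\to(0,2;\mathcal A^2,0).$$
By (4) and its transposed form, the rank is $20+8=28$. Thus $L$ is neither injective nor surjective for any $A,B$. This is why Problem I concerns the least *positive* singular value.

**Example 2** Let $X$ be block circulant, with $k$ block rows and blocks of order $r$. Then $V=W=\mathcal A^r$ for the cyclic group of order $k$. For $k=4$, the reflections may lower $(r,m)$ slowly:
$$(21,43)\to(21,41)\to(20,41)\to(20,39)\to\cdots .$$
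For $k=5$ the decrease is geometric:
$$(21,29)\to(8,29)\to(8,11)\to(3,11)\to(3,4)\to(1,4)\to(1,1)\to(0,1).$$
By Theorems 2.1 and 3.1, the worst-case exponent of $\delta$ is bounded for two or three block rows, linear in $N$ for four, and logarithmic for any fixed larger number.

**Example 3** In Theorem 3.1 with $k=4$, replace $\mathcal A$ by $\mathcal A\oplus R$, acting on $V\oplus R$. Append a zero column to $\bar A$ and a zero row to $\bar B$. The order is now five, and the module is not balanced. Only one scalar unknown has been added, so $\dim\ker L=2$ almost surely, while (16) still holds on a three-dimensional space. Hence $\sigma(L)\le\delta^{cN}$ with probability at least $1-2e^{-N}$. Balance therefore cannot be omitted from the last case of Theorem 2.1.

## 5 Conclusions

After a small Gaussian perturbation of $A$ and $B$, the generalized centro-symmetric problem is polynomially conditioned with high probability, for every $P$ and all sizes. The same holds for symmetries of order three. For balanced modules, including all free group actions, the worst-case exponent of the noise level is $\Theta(N)$ at order four and $\Theta(\log N)$ at each fixed higher order.

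These results concern the sensitivity of the solution, and we have not analyzed the rounding errors inside a particular iteration. For $k=4$, the two bounds match in the order of the exponent of $\delta$, but Theorem 3.1 does not account for the factor $2^{-KN^2}$ in Theorem 2.1. The exponent for general unbalanced modules with $k\ge4$ remains to be determined.
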